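# One random Newton-based matrix splitting iteration solves every solvable absolute value equation with Lipschitz nonlinear term and linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $Ax-B|x|+f(x)=b$ in dimension $n\ge2$, with $f$ Lipschitz. We construct a random sequence of parameter matrices, depending only on $n$, for the Newton-based matrix splitting iteration. If the equation is solvable and its residual grows linearly at infinity, the iterates approach the solution set almost surely from any starting point. No uniqueness, regularity or smallness condition is needed. With a small constant step parameter, the method converges linearly in mean, uniformly in the starting point, if and only if the equation has a global error bound. For fixed $n$ and error bound constant $\kappa$, it needs $\kappa^{O(n)}$ evaluations, and every method needs $\kappa^{\Omega(n)}$ in the worst case. When an error bound holds and the solution set is convex, a deterministic periodic version with one averaged vector also converges linearly.

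**Keywords.** Generalized absolute value equation with nonlinear term, matrix splitting, global convergence, error bound, randomized iteration.

**MSC(2010).** 65H10, 90C30, 90C56.

## 1. Introduction

We study the generalized absolute value equation with nonlinear term (NGAVE)
$$F(x):=Ax-B|x|+f(x)-b=0, \tag{1.1}$$
where $n\ge2$, $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $f:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $L$. For constant $f$ this is the generalized absolute value equation (GAVE). It contains the linear complementarity problem, and deciding its solvability is NP-hard [13].

Wang, Cao and Chen [17] replaced the Jacobian in Newton's method for the GAVE by a fixed matrix $A+\Omega$. Zhou, Wu and Li [23] used $M+\Omega$, where $A=M-N$. For (1.1), this Newton-based matrix splitting iteration reads
$$x^{(k+1)}=x^{(k)}-(M+\Omega)^{-1}F(x^{(k)}). \tag{1.2}$$
Ma, Wu and Xie [12] introduced (1.1), together with a variant of (1.2) in which $f(x^{(k)})$ is replaced by the running average $y^{(k)}=(f(x^{(k)})+\alpha y^{(k-1)})/(\alpha+1)$. They proved convergence under the condition
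$$\|(M+\Omega)^{-1}\|\,(\|N+\Omega\|+\|B\|+L)<1, \tag{1.3}$$
and observed in experiments that this condition is not necessary.

For the GAVE, more general splittings [11] and randomized methods [4, 20] are known to converge under conditions on $A$ and $B$. Projection and proximal methods cover $P$-matrix problems [2] and monotone equations [18]. See [10] for a survey and [21] for error bounds. These results leave a basic question open: which equations can (1.2) solve if $\Omega$ may change from step to step, but must be chosen in advance?

We prove the following.

1. There is one random sequence of matrices $M+\Omega_k$, depending only on $n$, for which (1.2) approaches the solution set of every solvable NGAVE whose residual grows linearly at infinity. This holds almost surely, for each equation and each starting point (Theorem 4.1).
2. With a small constant step parameter, the method converges uniformly linearly in mean if and only if a global error bound holds (Theorem 4.2). Its cost has the optimal form $\kappa^{\Theta(n)}$ for fixed $n$ (Corollary 4.1 and Theorem 5.1).
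3. If an error bound holds and the solution set is convex, randomness can be replaced by a periodic list of matrices and one averaged vector (Theorem 4.3).

An exhaustive search would also find solutions. What is new, to our knowledge, is that a prescribed linear iteration does so. The random method uses no derivative, norm, comparison, line search or memory. Yet it escapes from every local minimum of $\|F\|$ that is not a solution.

The mechanism is as follows. A step with a random orthogonal matrix produces noise proportional to $\|F\|$. Two steps with opposite matrices produce a drift along a smoothed gradient of $-\|F\|^2$. In the right proportion, they imitate a time change of the reversible diffusion with weight $\|F\|^{-2n}$. This weight is not integrable near any zero of a Lipschitz map, and so the diffusion is drawn to the zeros.

Several ingredients come from elsewhere. The difference $F(x+HF(x))-F(x)$ is Steffensen's device. The spherical gradient formula is standard in derivative-free optimization [8, 14], and gradients were extracted from noncommuting steps in [7]. Diffusions whose noise vanishes with the objective were studied in [19], and state-dependent noise was used for derivative-free global optimization in [5]. We also use Avkhadiev's Hardy inequality [3], Agmon's exponential weights [1], and an outer averaging of the kind used in [22].

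Section 2 discusses the growth and error bound conditions. Section 3 states the methods, and Section 4 proves their convergence. Section 5 gives examples and the lower bound, and Section 6 concludes.

We close this section with notation. The norm $\|\cdot\|$ is Euclidean, $|x|$ is taken componentwise, and $\mathcal B(x,t)$ is an open ball. The solution set is $Z$, and $d(x)=\operatorname{dist}(x,Z)$. The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may change from line to line.

## 2. Solvability, growth and error bounds

**Assumption 2.1.** The set $Z$ is nonempty, and $F$ has Lipschitz constant $\ell\ge1$.

One may take $\ell=\max\{1,\|A\|+\|B\|+L\}$. Assumption 2.1 is in force from now on.

**Definition 2.1.** Equation (1.1) has *linear growth* if
$$\liminf_{\|x\|\to\infty}\|F(x)\|/\|x\|>0. \tag{2.1}$$
It has a *global error bound* with constant $\kappa\ge1$ if
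$$d(x)\le\kappa\,\|F(x)\|/\ell\qquad\text{for all }x. \tag{2.2}$$

**Definition 2.2.** An iteration converges *uniformly linearly* if there are $C$ and $q<1$ such that $\mathbb E\,d(x^{(k)})\le Cq^kd(x^{(0)})$ for all $k$ and all $x^{(0)}$.

**Theorem 2.1.**

(a) Condition (1.3) implies (2.1), (2.2) and uniqueness of the solution.

(b) If $Ax-B|x|=0$ has only the zero solution and $f(x)=o(\|x\|)$ at infinity, then (2.1) holds, whatever the value of $L$.

(c) Under (2.1), the bound (2.2) holds with some $\kappa$ for almost every $b$ for which (1.1) is solvable. If $f$ is constant, it holds for every such $b$.

**Proof.** (a) Write $A=(M+\Omega)-(N+\Omega)$. Then $\|F(x)-F(x')\|\ge\sigma\|x-x'\|$, where
$$\sigma=\|(M+\Omega)^{-1}\|^{-1}-\|N+\Omega\|-\|B\|-L>0.$$

(b) The map $Ax-B|x|$ is positively homogeneous, and its norm has a positive minimum on the unit sphere.

(c) By (2.1), $Z$ is compact and $\|F\|/d$ is bounded below outside any neighbourhood of $Z$. So it suffices to prove (2.2) near $Z$. For constant $f$ this is Robinson's error bound for polyhedral maps [16]. In general, Rademacher's theorem and the area formula [6] show that, for almost every $b$, $F$ has a nonsingular derivative at every solution. Then $Z$ is finite and (2.2) holds near each of its points. □

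The hypothesis on $(A,B)$ in (b) is generic. It holds whenever $A-BD$ is nonsingular for all diagonal $D$ with diagonal entries $\pm1$.

**Theorem 2.2.** Suppose that each iteration of a method forms a bounded number of new points. Suppose each new point is either a convex combination of earlier points, or equals $x-HF(x)$ for an earlier point $x$ and a possibly random matrix with $\|H\|\le\bar h$. If the method converges uniformly linearly, then (2.2) holds with some $\kappa$.

**Proof.** Let $\rho_j$ be the largest distance from $x^{(0)}$ to the first $j$ new points. Then $\rho_{j+1}\le\rho_j+\bar h(\|F(x^{(0)})\|+\ell\rho_j)$, so
$$\rho_j\le(1+\bar h\ell)^j\|F(x^{(0)})\|/\ell .$$
Choose $k$ with $Cq^k\le\frac12$. Then $\frac12d(x^{(0)})\le\mathbb E\|x^{(k)}-x^{(0)}\|$, and (2.2) follows. □

## 3. The iterative methods

A step $x\mapsto x-sQF(x)$, with $Q$ orthogonal and $s\ne0$, is the step (1.2) with $\Omega=s^{-1}Q^T-M$. Both methods below are built from such steps.

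**Algorithm 3.1.** (Random Newton-based matrix splitting method)

*Step 1.* Choose $x^{(0)}$ and numbers $\eta_k\in(0,1)$. Set $k=0$.

*Step 2.* Draw $Q$ from the Haar measure on the orthogonal group $O(n)$, and put
$$\pi_k=\frac1{1+2n\ln(1/\eta_k)}.$$

*Step 3.* With probability $\pi_k$, take the single step
$$x^{(k+1)}=x^{(k)}-\eta_kQF(x^{(k)}). \tag{3.1}$$
Otherwise draw $s$ with $\ln s$ uniform on $[2\ln\eta_k,\ln\eta_k]$, and take the double step
$$x'=x^{(k)}-sQF(x^{(k)}),\qquad x^{(k+1)}=x'+sQF(x'). \tag{3.2}$$

*Step 4.* Set $k:=k+1$ and go to Step 2.

All draws are independent, so the matrices can be generated before the equation is known. Three forms of the method are of interest.

(1) The choice $\eta_k=(k+2)^{-4/9}$ gives a method with no parameter to tune.

(2) A constant $\eta_k=\eta$ gives the form with a linear rate.

(3) Our proofs use only that $F$ is Lipschitz. So they apply to $P^{-1}F$ for any nonsingular $P$, such as a Jacobi or Gauss–Seidel matrix. Only $P$ then needs to be factorized.

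A *word* is a finite list $\omega=(H_1,\dots,H_j)$ of matrices. We write $\Phi_\omega(x)$ for the result of applying the steps $x\mapsto x-H_iF(x)$ in order.

**Algorithm 3.2.** (Periodic Newton-based matrix splitting method with averaging)

*Step 1.* Choose words $\omega_0,\dots,\omega_{J-1}$, a number $\alpha>0$ and a point $y^{(0)}$. Set $k=0$.

*Step 2.* With $i=k\bmod J$, compute
$$y^{(k+1)}=\frac{\Phi_{\omega_i}(y^{(k)})+\alpha y^{(k)}}{\alpha+1}. \tag{3.3}$$

*Step 3.* Set $k:=k+1$ and go to Step 2.

The averaging in (3.3) is that of [12], applied to the iterate instead of the nonlinear term.

## 4. Global convergence

We first construct Lyapunov functions by solving an elliptic equation. In Lemmas 4.1–4.4, $g\ge0$ is any $1$-Lipschitz function with nonempty zero set $Z$. Thus $g\le d=\operatorname{dist}(\cdot,Z)$. Put
$$U=\{g>0\},\qquad w=g^{-2n},\qquad \mathcal Lv=w^{-1}\operatorname{div}(w\nabla v)=\Delta v-2n\,g^{-1}\nabla g\cdot\nabla v .$$
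Equations involving $\mathcal L$ are understood weakly, and suprema and infima are essential.

For $x\in U$, let $\mathcal B_x=\mathcal B(x,g(x)/2)$ and $\mathcal B_x'=\mathcal B(x,g(x)/4)$. On $\mathcal B_x$, both $g/g(x)$ and $d/d(x)$ lie in $[\frac12,\frac32]$. After $\mathcal B_x$ is rescaled to the unit ball, the ellipticity and Lipschitz constants of $w/w(x)$ depend only on $n$. The standard interior estimates [9, Theorem 8.17 and Section 8.11] therefore take the following form.

**Lemma 4.1.** Let $v\in H^1(\mathcal B_x)$ and $\phi$ be bounded.

(a) If $v\ge0$ and $-\mathcal Lv\le\phi$ on $\mathcal B_x$, then for $p\ge2$,
$$\sup_{\mathcal B_x'}v\le C_n\Big(g(x)^{-n}\int_{\mathcal B_x}v^p\Big)^{1/p}+C_n\,g(x)^2\sup_{\mathcal B_x}|\phi| .$$

(b) Suppose $-\mathcal Lv=\phi$ on $\mathcal B_x$, and put $\nu=\sup_{\mathcal B_x}|v|+g(x)^2\sup_{\mathcal B_x}|\phi|$. Then $v\in C^1(\mathcal B_x)$, and for $y\in\mathcal B_x'$,
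$$\|\nabla v(y)\|\le\frac{C_n\nu}{g(x)},\qquad \|\nabla v(y)-\nabla v(x)\|\le\frac{C_n\nu}{g(x)}\Big(\frac{\|y-x\|}{g(x)}\Big)^{1/2}.$$

**Lemma 4.2.** [3] Let $\delta$ be the distance to a nonempty closed set. If $v\in H^1$ has compact support in $\{\delta>0\}$, then
$$\int v^2\delta^{-2n-2}\le\int\|\nabla v\|^2\delta^{-2n}.$$

**Proof.** The function $\delta^2-\|x\|^2$ is concave, and $\|\nabla\delta\|=1$ almost everywhere on $\{\delta>0\}$. Hence, as distributions on that set,
$$\operatorname{div}(\delta^{-2n-1}\nabla\delta)\le-(n+2)\delta^{-2n-2}.$$
For smooth $v$, testing with $v^2$ gives $(n+2)\int v^2\delta^{-2n-2}\le2\int|v|\,\|\nabla v\|\,\delta^{-2n-1}$. Apply the Cauchy–Schwarz inequality, and conclude by density. □

Let $U_m=\{x:g(x)>1/m,\ \|x\|<m\}$. For $\phi\ge0$ locally bounded on $U$, let $v=G_m\phi\in H^1_0(U_m)$ solve $-\mathcal Lv=\phi$ in $U_m$, and extend it by zero. We use three facts.

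- **(D1)** The function $v$ is bounded and nonnegative [9, Theorems 8.1 and 8.16], and $-\mathcal Lv\le\phi$ on all of $U$. For the last claim, test with $\psi\min\{v/\varepsilon,1\}$, where $0\le\psi\in C_c^\infty(U)$, and let $\varepsilon\to0$.
- **(D2)** We have $\sup v=\sup_{\{\phi>0\}}v$. To see this, test with $(v-t)_+$, where $t$ is the right-hand side.
- **(D3)** If the functions $G_m\phi$ are locally bounded uniformly in $m$, then a subsequence converges in $C^1_{\rm loc}(U)$ to a solution of $-\mathcal Lu=\phi$. This follows from Lemma 4.1(b) and the Arzelà–Ascoli theorem.

**Lemma 4.3.** If $\phi\ge0$ is bounded and has compact support in $U$, then $-\mathcal Lu=\phi$ has a bounded nonnegative solution $u\in C^1(U)$.

**Proof.** Fix $z\in Z$ and let $\delta(y)=\|y-z\|$. Then $w\ge\delta^{-2n}$. For $v=G_m\phi$, Lemma 4.2 gives
$$\int v^2\delta^{-2n-2}\le\int w\|\nabla v\|^2=\int w\phi v\le C\Big(\int v^2\delta^{-2n-2}\Big)^{1/2},$$
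with $C$ independent of $m$. So $v$ is bounded in $L^2_{\rm loc}(U)$, uniformly in $m$. By (D1) and Lemma 4.1(a), it is uniformly bounded on the support of $\phi$. Now apply (D2) and (D3). □

**Lemma 4.4.** If $d\le\kappa g$ with $\kappa\ge1$, then there is $u\in C^1(U)$ with
$$-\mathcal Lu=\frac1g,\qquad \frac{g}{36n}\le u\le C_n\kappa^{10n}g .$$

**Proof.** Put $K=\kappa^n$, so that $d^{-2n}\le w\le K^2d^{-2n}$. By Lemma 4.2, every $V\in H^1_0(U_m)$ satisfies
$$\int V^2d^{-2}w\le K^2\int\|\nabla V\|^2w. \tag{4.1}$$
For $r>0$, let
$$S_r=\{r\le d<2r\},\qquad \phi=g^{-1}\mathbf 1_{S_r},\qquad v=G_m\phi,\qquad \bar v=\sup v.$$

*A local estimate.* Fix $p\in\{2,n\}$, $R>0$ and $x\in U$ with $d(x)\le R/3$. Let $\zeta$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. Put
$$E(y)=\exp\Big(-\frac{\|y-x\|}{aKR}\Big),\qquad \chi=\zeta(d/R)\,E,$$
where $a\ge1$ will depend only on $n$. Testing the equation with $\chi^2v^{p-1}$ and using Young's inequality gives
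$$\int\|\nabla(\chi v^{p/2})\|^2w\le C_n\int\big(v^p\|\nabla\chi\|^2+\chi^2v^{p-1}\phi\big)w .$$
By (4.1),
$$I:=\int\chi^2v^pd^{-2}w\le C_nK^2\int\big(v^p\|\nabla\chi\|^2+\chi^2v^{p-1}\phi\big)w. \tag{4.2}$$
Since $d\le R$ on the support of $\chi$,
$$\|\nabla\chi\|^2\le\frac{2\chi^2}{(aKd)^2}+\frac{8E^2}{R^2}\,\mathbf 1_{\{R/2\le d\le R\}}.$$
Choose $a$ so that the first term contributes at most $I/4$ to (4.2). Next, $d^2\phi\le2Kr$, so Young's inequality gives
$$C_nK^2v^{p-1}\phi\le\tfrac14v^pd^{-2}+C_n r^{-2}(K^3r)^p\,\mathbf 1_{S_r}.$$
Let $\theta=1$ if $R>r$. Let $\theta=0$ if $R\le r$, in which case $\chi$ vanishes on $S_r$. Using $\int E^2=C_n(KR)^n$ and $w\le K^2d^{-2n}$, we obtain
$$I\le C_nK^{n+4}\bar v^pR^{-n-2}+\theta\,C_nK^{n+2}(K^3r)^pR^nr^{-2n-2}.$$
On $\mathcal B_x$ we have $d\le R/2$ and $\chi\ge e^{-1}$. Hence
$$g(x)^{-n}\int_{\mathcal B_x}v^p\le C_n\,g(x)^nd(x)^2I\le C_n\,d(x)^{n+2}I .$$
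Also $g(x)^2\sup_{\mathcal B_x}\phi\le2\theta g(x)$. Lemma 4.1(a) now yields
$$\sup_{\mathcal B_x'}v^p\le C_nK^{n+4}\bar v^p\Big(\frac{d(x)}R\Big)^{n+2}+\theta\,C_n\Big[K^{n+2}(K^3r)^p\Big(\frac Rr\Big)^n\Big(\frac{d(x)}r\Big)^{n+2}+g(x)^p\Big]. \tag{4.3}$$

*The upper bound.* First take $p=n$, $x\in S_r$ and $R=a'K^2r$. Choose $a'\ge6$, depending only on $n$, so that the first term of (4.3) is at most $\bar v^n/2$. By (D2),
$$\bar v^n\le\tfrac12\bar v^n+C_nK^{6n+2}r^n,\qquad\text{so}\qquad \bar v\le C_nK^7r.$$

Next take $p=2$ and $R=r$. If $K^2d(x)\le r/3$, then (4.3) gives
$$\sup_{\mathcal B_x'}v\le C_n\bar v\,\big(K^2d(x)/r\big)^{(n+2)/2}.$$
Since $n\ge2$, these two bounds imply
$$v\le C_nK^7r\min\{1,(K^2d/r)^2\}\quad\text{on }U.$$
Summing over $r=2^j$, $j\in\mathbb Z$, gives
$$G_m(1/g)\le C_nK^9d\le C_nK^{10}g .$$
By (D3), a nonnegative solution $u$ with this upper bound exists.

*The lower bound.* On $\mathcal B_x$, let
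$$\psi(y)=\frac{g(x)^2/4-\|y-x\|^2}{9n\,g(x)}.$$
This function vanishes on the boundary, and
$$-\mathcal L\psi\le\frac2{9g(x)}+\frac4{9g(x)}\le\frac1g .$$
The comparison principle gives $u(x)\ge\psi(x)=g(x)/(36n)$. □

From now on, $g=\|F\|/\ell$. The next lemma links Algorithm 3.1 to $\mathcal L$. Since $\nabla g$ need not be continuous, the single and double steps must average it with the same kernel. This is the reason for the law of $s$.

**Lemma 4.5.** Let $x\in U$, and let $x^+$ result from one iteration of Algorithm 3.1 with parameter $\eta$ and single-step probability $\pi$. Suppose that $h:=\eta\ell<\frac14$. If $v$, $\phi$ and $\nu$ are as in Lemma 4.1(b), then
$$\mathbb E\,v(x^+)-v(x)\le\pi h^2\Big(-\frac{g(x)^2}{2n}\inf_{\mathcal B_x}\phi+C_nh^{1/2}\nu\Big). \tag{4.4}$$
Moreover, $\|x^+-x\|\le hg(x)$.

**Proof.** Write $g_0=g(x)$, $a=\nabla v(x)$ and $\tilde F=F/\ell$. Let $\langle\cdot\rangle_t$ denote the mean over $\mathcal B(x,tg_0)$. The constants in $O(\cdot)$ depend only on $n$.

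*The single step.* Here $x^+$ is uniform on the sphere of radius $hg_0$ about $x$. The function $v$ is $C^1$ and its distributional Laplacian is bounded near $x$. So the mean value formula applies, by mollification:
$$\mathbb E\,v(x^+)-v(x)=\frac{g_0^2}{n}\int_0^ht\,\langle\Delta v\rangle_t\,dt .$$
By Lemma 4.1(b), on $\mathcal B(x,hg_0)$,
$$\Delta v=2n\,g_0^{-1}\,a\cdot\nabla g-\phi+O(h^{1/2}\nu g_0^{-2}).$$
Therefore
$$\mathbb E\,v(x^+)-v(x)\le2g_0\int_0^ht\,a\cdot\langle\nabla g\rangle_t\,dt-\frac{h^2g_0^2}{2n}\inf_{\mathcal B_x}\phi+C_nh^{5/2}\nu. \tag{4.5}$$

*The double step.* Fix $t=s\ell$. Put $e=\tilde F(x)/g_0$ and $\xi=-Qe$. Then $\xi$ is uniform on the unit sphere, $x'=x+tg_0\xi$, and
$$x^+-x=tQ\big(\tilde F(x')-\tilde F(x)\big),\qquad \|x^+-x\|\le t^2g_0 .$$
Replacing $Q$ by $Q(2ee^T-I)$ preserves its law and fixes $\xi$. Hence $\mathbb E[Q\mid\xi]=-\xi e^T$.

For vectors $r\ne0$ and $\rho$, one has
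$$0\le\|r+\rho\|-\|r\|-\frac{r\cdot\rho}{\|r\|}\le\frac{\|\rho\|^2}{2\|r\|}.$$
It follows that $e\cdot(\tilde F(x')-\tilde F(x))=g(x')-g_0+O(t^2g_0)$. The divergence theorem gives $\mathbb E[\xi\,g(x')]=\frac{tg_0}n\langle\nabla g\rangle_t$. Consequently,
$$\mathbb E[x^+-x]=-\frac{t^2g_0}{n}\langle\nabla g\rangle_t+O(t^3g_0).$$
By Lemma 4.1(b), $v(x^+)-v(x)=a\cdot(x^+-x)+O(t^3\nu)$. The variable $t$ has density $1/(t\ln(1/\eta))$ on $[\eta h,h]$. Averaging over $t$, we find
$$\mathbb E\,v(x^+)-v(x)=\frac1{n\ln(1/\eta)}\Big(-g_0\int_{\eta h}^ht\,a\cdot\langle\nabla g\rangle_t\,dt+O(h^3\nu)\Big). \tag{4.6}$$

Now add (4.5) and (4.6) with weights $\pi$ and $1-\pi=2n\pi\ln(1/\eta)$. The integrals over $[\eta h,h]$ cancel exactly. The remaining integral over $[0,\eta h]$ contributes $O(\pi\eta^2h^2\nu)$. Since $\eta\le h<1$, this proves (4.4). □

Points of $Z$ are fixed by every step, and we extend all Lyapunov functions by zero on $Z$.

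**Theorem 4.1.** Let Assumption 2.1 hold, and suppose that
$$\sum_k\eta_k^{5/2}<\infty,\qquad\sum_k\frac{\eta_k^2}{\ln(1/\eta_k)}=\infty,$$
as is the case for $\eta_k=(k+2)^{-4/9}$. For every $x^{(0)}$, Algorithm 3.1 has the following properties almost surely.

(a) Every cluster point of $\{x^{(k)}\}$ solves (1.1).

(b) If (2.1) holds, then $\{x^{(k)}\}$ is bounded and $d(x^{(k)})\to0$. If in addition $Z$ is finite, then $x^{(k)}$ converges to a solution.

**Proof.** Put $h_k=\eta_k\ell$ and $a_k=\pi_kh_k^2$. Then $h_k\to0$ and $\sum a_k=\infty$. We consider only indices so large that $h_k<\frac14$.

(a) Let $0\le\psi\in C_c^\infty(U)$ have support $D$. Let $\phi$ be the indicator function of a compact subset of $U$ that contains $\mathcal B_x$ for every $x\in D$. Take $u$ from Lemma 4.3.

The function $\mathcal L\psi$ is bounded and vanishes outside $D$. So $u_1=u+\varepsilon\psi$ satisfies $-\mathcal Lu_1\ge0$ for some $\varepsilon>0$. For both $u$ and $u_1$, the quantity $\nu$ is bounded uniformly in $x\in U$. Lemma 4.5 gives constants $c,C>0$ such that
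$$\mathbb E[u(x^{(k+1)})\mid x^{(k)}]\le u(x^{(k)})-c\,a_k\mathbf 1_D(x^{(k)})+Ch_k^{5/2},$$
$$\mathbb E[u_1(x^{(k+1)})\mid x^{(k)}]\le u_1(x^{(k)})+Ch_k^{5/2}.$$
Both functions are nonnegative and the error terms are summable. By the supermartingale convergence theorem [15], almost surely $u(x^{(k)})$ and $u_1(x^{(k)})$ converge and $\sum a_k\mathbf 1_D(x^{(k)})<\infty$.

Thus $\psi(x^{(k)})$ converges. It vanishes infinitely often because $\sum a_k=\infty$, so its limit is zero. Countably many sets $\{\psi>0\}$ cover $U$, which proves (a).

(b) Fix $z\in Z$. Choose $\varepsilon\in(0,1]$ and $R>0$ such that $g(y)\ge\varepsilon\|y-z\|$ whenever $\|y-z\|\ge R$. The function
$$\tilde g(y)=\max\{g(y),\varepsilon\|y-z\|\}$$
has zero set $\{z\}$ and satisfies the hypothesis of Lemma 4.4 with $\kappa=1/\varepsilon$. Let $\tilde u$ be the resulting function.

If $\|x-z\|\ge2R$, then $\tilde g=g$ on $\mathcal B_x$. Hence, for some $c>0$ and all large $k$, Lemma 4.5 gives
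$$\mathbb E[\tilde u(x^{(k+1)})\mid x^{(k)}]\le(1-ca_k)\,\tilde u(x^{(k)})\qquad\text{when }\|x^{(k)}-z\|\ge2R .$$
Fix a large $k_1$, and let $\sigma$ be the first index $k\ge k_1$ with $\|x^{(k)}-z\|<2R$. Then
$$\mathbb E\big[\tilde u(x^{(k)})\mathbf 1_{\sigma>k}\big]\le\mathbb E\,\tilde u(x^{(k_1)})\prod_{j=k_1}^{k-1}(1-ca_j)\longrightarrow0 .$$
Outside $\mathcal B(z,2R)$, the function $\tilde u$ is bounded below by a positive constant. So $\sigma<\infty$ almost surely. As $k_1$ is arbitrary, the iterates enter $\mathcal B(z,2R)$ infinitely often.

An iteration moves $x$ by at most $h_kg(x)\le\|x-z\|/4$. An unbounded sequence would therefore visit the compact set $\{2R\le\|y-z\|\le3R\}\subset U$ infinitely often, contrary to (a). So the sequence is bounded, and (a) gives $d(x^{(k)})\to0$. The step lengths tend to zero, so the sequence converges when $Z$ is finite. □

**Theorem 4.2.** Let Assumption 2.1 hold, and let $\eta_k=\eta$ be constant. The following statements are equivalent.

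(i) Equation (1.1) has a global error bound.

(ii) Algorithm 3.1 converges uniformly linearly for every sufficiently small $\eta$.

(iii) Algorithm 3.1 converges uniformly linearly for some $\eta$.

More precisely, if (2.2) holds and $\eta\ell\le c_n\kappa^{-20n}$, then
$$\mathbb E\|F(x^{(k)})\|\le C_n\kappa^{10n}(1-\gamma)^k\|F(x^{(0)})\|,\qquad \gamma=\frac{c_n(\eta\ell)^2}{\kappa^{10n}\ln(1/\eta)}, \tag{4.7}$$
and $x^{(k)}$ converges R-linearly to a solution almost surely.

**Proof.** Assume (2.2), and take $u$ from Lemma 4.4. For $\phi=1/g$ we have $\inf_{\mathcal B_x}\phi\ge2/(3g(x))$ and $\nu\le C_n\kappa^{10n}g(x)$. With $h=\eta\ell\le c_n\kappa^{-20n}$, Lemma 4.5 gives
$$\mathbb E\,u(x^+)\le u(x)-\pi h^2g(x)\Big(\frac1{3n}-C_nh^{1/2}\kappa^{10n}\Big)\le u(x)-\frac{\pi h^2}{6n}\,g(x)\le(1-\gamma)u(x).$$
Iterating and using the two bounds on $u$ proves (4.7). Since $g\le d\le\kappa g$, statement (ii) follows.

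For $1-\gamma<q<1$, the sum $\sum_kq^{-k}g(x^{(k)})$ has finite expectation, so it is finite almost surely. Also $\|x^{(k+1)}-x^{(k)}\|\le g(x^{(k)})$. Thus the iterates converge R-linearly to a point of $Z$.

Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.2. □

**Corollary 4.1.** Let (2.2) hold, and scale the equation so that $\ell=1$. With $\eta=c_n\kappa^{-20n}$ and $0<\varepsilon<1$, Algorithm 3.1 achieves $\mathbb E\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|$ within $C_n\kappa^{51n}\ln(2/\varepsilon)$ evaluations of $F$.

This follows directly from (4.7). We have not optimized the exponent.

**Theorem 4.3.** For every $n\ge2$ and $\ell,\kappa\ge1$, there are a number $\alpha_0$ and words $\omega_0,\dots,\omega_{J-1}$, made of nonzero multiples of orthogonal matrices, with the following property. For each $\alpha\ge\alpha_0$, Algorithm 3.2 converges uniformly linearly, and R-linearly to a solution, for every equation that satisfies Assumption 2.1 and (2.2) and has a convex solution set.

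Conversely, suppose that Algorithm 3.2 converges uniformly linearly for some words and some $\alpha$. Then a global error bound holds and $Z$ is connected.

**Proof.** Fix $\eta$ as in Theorem 4.2, and let $h=\eta\ell$. By (4.7) there is $T=T(n,\ell,\kappa)$ such that the random word $\omega$ formed by $T$ iterations of Algorithm 3.1 satisfies
$$\mathbb E\,d(\Phi_\omega(x))\le\tfrac14d(x)$$
for all admissible $F$ and all $x$. Pad each single step with a zero matrix, which stands for an omitted step. Then $\omega$ consists of $2T$ matrices of norm at most $\eta$.

Put $\Gamma=(1+h)^{2T}$. The map $\Phi_\omega$ is $\Gamma$-Lipschitz and fixes $Z$. Moreover,
$$\|\Phi_\omega(x)-x\|\le\Gamma d(x),\qquad \|\Phi_\omega(x)-\Phi_{\omega'}(x)\|\le2T\Gamma\ell\,\max_i\|H_i-H_i'\|\,d(x).$$
So the functions $\omega\mapsto d(\Phi_\omega(x))/d(x)$, for $x\notin Z$, are bounded and Lipschitz uniformly in $F$ and $x$.

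Partition the compact support of $\omega$ into finitely many small pieces, and choose one word from each. Approximate the probabilities of the pieces by rational numbers, and repeat the words accordingly. This gives a list, independent of $F$ and $x$, such that
$$\frac1J\sum_{i=0}^{J-1}d(\Phi_{\omega_i}(x))\le\tfrac12d(x). \tag{4.8}$$

Let $\tau=1/(\alpha+1)$, and choose $\alpha_0$ so that $\tau\le1/(16J\Gamma^2)$. Consider one cycle $y_0,\dots,y_J$ of Algorithm 3.2, and put $d_0=d(y_0)$. From $\|y_{i+1}-y_i\|\le\tau\Gamma d(y_i)$ we get
$$d(y_i)\le2d_0,\qquad \|y_i-y_0\|\le2\tau J\Gamma d_0 .$$
Since $Z$ is convex, $d$ is convex. Hence
$$d(y_{i+1})-d(y_i)\le\tau\big[d(\Phi_{\omega_i}(y_i))-d(y_i)\big]\le\tau\big[d(\Phi_{\omega_i}(y_0))-d_0\big]+4\tau^2J\Gamma^2d_0 .$$
Summing and using (4.8) gives
$$d(y_J)\le\Big(1-\frac{\tau J}2+4\tau^2J^2\Gamma^2\Big)d_0\le\Big(1-\frac{\tau J}4\Big)d_0 .$$
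This is uniform linear convergence. The step lengths decay geometrically, so the iterates converge R-linearly to a point of $Z$.

For the converse, Theorem 2.2 gives the error bound. The step lengths are at most a constant times $q^kd(y^{(0)})$. So the continuous maps $y^{(0)}\mapsto y^{(k)}$ converge locally uniformly. Their limit is a continuous map of $\mathbb R^n$ onto $Z$, and therefore $Z$ is connected. □

**Corollary 4.2.** Suppose that (1.1) has at least one and at most finitely many solutions. Then Algorithm 3.2 converges uniformly linearly for some words and some $\alpha$ if and only if the solution is unique and a global error bound holds.

## 5. Examples and a lower bound

The examples in this section are analytical. We report no numerical experiments.

**Example 5.1.** Let $A=S+I$ and $B=S-I$, where $S+S^T$ is positive definite. The first test problem of [12], for which (1.3) was reported to fail, has this form. With $x_\pm=\max\{\pm x,0\}$,
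$$Ax-B|x|=2x_+-2Sx_- .$$
This map is a homeomorphism of $\mathbb R^n$, because a positive definite linear complementarity problem has a unique solution that depends continuously on the right-hand side.

Let $f$ be any bounded Lipschitz map, for example $\mu\sin x$ with $\mu$ arbitrarily large. Brouwer's theorem gives a solution for every $b$, and Theorem 2.1(b) gives linear growth. Thus Theorem 4.1 applies for every $b$. By Theorem 2.1(c), Theorem 4.2 applies for almost every $b$. The number of solutions can be arbitrarily large, as $2x+\mu\sin x=0$ shows.

**Example 5.2.** The parameter matrix has to vary. Let $F(x)=x-2|x|$. The only solution is $0$, and $\|F(x)\|\ge\|x\|$, so Theorems 4.1–4.3 all apply.

However, $F\le0$ componentwise. For a fixed $H=(M+\Omega)^{-1}$, every iterate of (1.2) therefore lies in the closed set $x^{(0)}+H\mathbb R^n_+$. Convergence to $0$ forces $-x^{(0)}\in H\mathbb R^n_+$. So no fixed $\Omega$ gives global convergence.

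The exponent in Corollary 4.1 must grow at least linearly with $n$. The proof is the usual argument that hides a small ball [14].

**Theorem 5.1.** Let $\kappa\ge6$. Consider any deterministic or randomized method that learns about $F$ only through values or derivatives at $m$ adaptively chosen points, the last of which is its output. Suppose that it achieves $\|F(x)\|\le\frac12\|F(0)\|$ with probability at least $\frac12$ on every uniquely solvable equation satisfying (2.2) with $\ell=1$. Then
$$m\ge\tfrac12(\kappa/2-2)^n.$$

**Proof.** Put $R=\kappa/2$ and $\psi(x)=\max\{1,\|x\|/R\}$. For $\|z\|\le R-2$, let
$$F_z(x)=\min\{\|x-z\|,\psi(x)\}\,e_1 .$$
For any $A$, $B$ and $b$, this map has the form (1.1) with a Lipschitz $f$. It is $1$-Lipschitz and its only zero is $z$. It satisfies (2.2) because $\|x-z\|\le\|x\|+R\le\kappa\psi(x)$.

If $\|x-z\|\ge1$, then $F_z(x)=\psi(x)e_1$, which does not depend on $z$ and has norm at least $1\ge\|F_z(0)\|$. So the method must query the closed unit ball about $z$, and until it does, its queries do not depend on $z$. For $z$ uniform in $\mathcal B(0,R-2)$, the probability of success is therefore at most $m(R-2)^{-n}$. □

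## 6. Conclusions

Newton-based matrix splitting does not need a contraction condition once its parameter matrix is allowed to vary. For Lipschitz equations with linear growth, solvability alone makes one fixed random sequence of matrices drive the iterates to the solution set almost surely. A global error bound is exactly the condition for a uniform linear rate. Among equations with finitely many solutions, the periodic averaged method attains such a rate exactly when, in addition, the solution is unique.

These results determine what the iteration can solve, but they do not give a fast solver. The guaranteed cost is exponential in $n$, as Theorem 5.1 shows it must be on this class. The list in Theorem 4.3 is far longer still. We do not know whether a deterministic periodic list can work without the averaging in (3.3).
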